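# Second and Higher Variations of Optimal Control Problems from a Fixed Number of Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**—The finite termination of conjugate direction methods is generally lost in function space. It is restored here for optimal control, with the number of states replacing the dimension. For an unknown time-varying linear-quadratic problem with $n$ states and $m$ controls, the gradient trajectories at one given control and $2n+m$ random controls determine the objective, up to a constant, with probability one. No states, adjoints, or coefficients are used. In discrete time with at least $2n+1$ stages, no smaller number of gradients suffices to find the optimal control. In continuous time at least $2n+1$ are necessary.

The construction tolerates errors. For smooth nonlinear problems it gives a descent method using $2n+m+1$ gradients per iteration. Almost surely, this method converges quadratically to any uniform cluster point that is Lipschitz in time and satisfies the second-order sufficient conditions.

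Variations of any fixed order can also be approximated from a number of gradients independent of the time mesh. For sufficiently smooth convex problems with linear dynamics and a compact convex control set, this yields expected error $O(k^{-p})$ after $k$ gradients, for any prescribed $p$. These results count gradient evaluations, not arithmetic operations.

## I. Introduction

A gradient trajectory costs one forward and one backward integration. This paper asks how many such trajectories are needed to solve an optimal control problem when its equations are not otherwise available.

Lasdon, Mitter, and Waren [1] carried the conjugate gradient method [2], [3] into function space. They sought the stability and modest information requirements of steepest descent, together with convergence nearer to that of second variational methods. Termination on quadratics did not carry over, although they exhibited a special problem on which it occurs. When the Hessian is the identity plus a compact operator, convergence on quadratics is superlinear [4]. But even with one state variable, a method confined to linear combinations of its gradients may never terminate, and its order of convergence may be no greater than one (Section V).

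Newton methods converge quadratically, but use second derivatives of the Hamiltonian [5], [6]. Pointwise quasi-Newton methods converge superlinearly, and use the state and adjoint equations [7]. For convex problems, accelerated gradient methods have error $O(k^{-2})$ [8]. Better fixed exponents are known under spectral or geometric assumptions [9], [10].

The method given here cuts a few directions off in time. For suitable combinations, the change in gradient along the truncated direction is simply the truncated change in gradient. These combinations can be recognized from the data, and $2n+m$ directions produce enough of them to span the whole control space. This leads to finite termination, to quadratic convergence, and, for smooth convex problems, to rates with arbitrarily large exponents.

The closest earlier work concerns matrices. Sparse Hessians have long been estimated from a few gradient differences [11]. A control Hessian on $N$ time steps is dense, but its off-diagonal blocks have rank at most $n$ [12]. Such matrices can be reconstructed from $O(n\log N)$ matrix-vector products [13]. Levitt and Martinsson [14] and Halikias and Townsend [15] removed the logarithm for hierarchically semiseparable matrices. On a fixed mesh with exact data, [14] already gives a count of about $6n$ for one control. Amsel et al. [16] proved error bounds much sharper than the one below, using $O(n\log N)$ products. The new points here are the exact minimal count, an error bound at that count, recovery without a mesh, and recovery of all higher variations.

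Several ingredients are borrowed. Combining random samples so as to cancel part of a matrix is an idea used in [14]. Formula (5) is Lagrange's identity, whose input-output form is central to [17]. Representing a system by its sample trajectories is in the spirit of [18]. The successive truncations in Theorem 1 are those of [19], and the outer iteration in Theorem 4 is the contracting-point method of [20].

## II. Truncated Direction Algorithm

### A. Problem Formulation

The problem is

$$\text{minimize}\quad J(u)=\phi(x(1))+\int_0^1\ell(t,x,u)\,dt \tag{1}$$

$$\text{subject to}\quad \dot x=f(t,x,u),\qquad x(0)=x^0, \tag{2}$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. With $H=\ell+\lambda^Tf$ and the usual adjoint $\lambda$, the gradient is $g(u)=\partial H/\partial u$. A method knows $n$ and $m$ and may evaluate $J$ and $g$ at controls of its choice.

The symbol $\|\cdot\|$ denotes the $L^2$ or Euclidean norm, or the corresponding operator norm. The letter $M$ denotes constants, not always the same, that are independent of the mesh and the iteration.

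*Assumption* $(A_p)$, $p\ge2$: The functions $f,\ell,\phi$ are measurable in $t$ and $p+1$ times continuously differentiable in $(x,u)$. They and these derivatives are bounded on bounded sets. Each bounded set of controls in $L^\infty$ produces a bounded set of states on $[0,1]$.

By the standard dependence of differential equations on parameters, $g:L^\infty\to L^\infty$ then has $p-1$ derivatives, each Lipschitz on bounded sets.

The Hessian $A=A(u)=Dg(u)$ has a special form. Let $\Phi$ be the fundamental matrix of $f_x$, and let

$$\dot X=-f_x^TX-Xf_x-H_{xx},\qquad X(1)=\phi_{xx}.$$

Let $\xi$ be the state variation caused by $v$. Integrating the derivative of $\xi^TX\xi$ puts the second variation in the form

$$\int_0^1\left[v^TH_{uu}v+2v^T(H_{ux}+f_u^TX)\xi\right]dt.$$

Hence

$$(Av)(t)=R(t)v(t)+a(t)\int_0^t b^Tv\,d\tau+b(t)\int_t^1a^Tv\,d\tau, \tag{3}$$

where $R=H_{uu}$, $a=(H_{ux}+f_u^TX)\Phi$, and $b^T=\Phi^{-1}f_u$. The matrices $a$ and $b$ are $m\times n$. On bounded sets of controls, $R,a,b$ are bounded and are Lipschitz functions of $u$ in the uniform norm. Thus $A(u)$ is Lipschitz in $u\in L^\infty$ on such sets, as an operator on either $L^2$ or $L^\infty$.

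Let $P(t)$ be multiplication by the indicator of $[0,t]$. By (3),

$$\operatorname{rank}P(t)A(I-P(t))\le n. \tag{4}$$

### B. Algorithm

Put $r=2n+m$. Arrange $r$ directions as the columns of $\Omega(t)$, regard $\Omega$ as a map from $\mathbb R^r$ to $L^2$, and let $Y=A\Omega$. With $K(t)=P(t)A-AP(t)$,

$$S(t):=\int_0^t(\Omega^TY-Y^T\Omega)\,d\tau=\Omega^*K(t)\Omega. \tag{5}$$

The left side is known from the data. Since $K(t)$ has rank at most $2n$, random directions will make $S(t)c=0$ imply $K(t)\Omega c=0$, that is,

$$A\,P(t)\Omega c=P(t)Yc. \tag{6}$$

The algorithm fits all the relations (6) by least squares.

Let $V_N$ be the space of controls that are constant on each of $N$ equal intervals. Identify it isometrically with $\mathbb R^{mN}$, one block of coordinates for each interval. Then $\|v\|\le\|v\|_\infty\le\sqrt N\|v\|$ on $V_N$. Let $\Pi$ be the orthogonal projection onto $V_N$, and write $P_i=P(i/N)$. Since $\Pi$ commutes with $P_i$, the restriction of $\Pi A$ to $V_N$ also satisfies (4).

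Draw an $mN\times r$ matrix $\Gamma$ with independent standard normal entries, and set $\Omega=\Gamma/\|\Gamma\|$. Given data $Y$ and a tolerance $\eta>0$, define

$$S_i=\Omega^TP_iY-Y^TP_i\Omega,\qquad W_i=\left(I+\frac{S_i^TS_i}{9N\eta^2}\right)^{-1/2}, \tag{7}$$

$$B=\sum_{i=1}^NP_i\Omega W_i^2\Omega^TP_i,\qquad C=\sum_{i=1}^NP_iYW_i^2\Omega^TP_i,\qquad \hat A=CB^{-1}. \tag{8}$$

For $\eta=0$, let $W_i$ be the orthogonal projection onto $\ker S_i$.

Start with $u_0\in V_{N_{-1}}$, where $N_{-1}$ is a power of two. Iteration $k$ is as follows.

1) Evaluate $g_k=g(u_k)$. If it vanishes, stop and regard the sequence as constant thereafter.

2) Let $N=N_k$ be the least power of two satisfying
$$N\ge\max\{N_{k-1},\,k+2,\,\|g_k\|^{-2}\},\qquad \|\Pi g_k\|\ge\tfrac12\|g_k\|. \tag{9}$$

3) Draw a new $\Omega$, with columns $\omega_j$. With $\rho=N^{-14}$, let the columns of $Y$ be $\Pi[g(u_k+\rho\omega_j)-g_k]/\rho$.

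4) Form (7) and (8) with $\eta=N^{-12}$. Set $s_k=-BC^{-1}\Pi g_k$, or $s_k=0$ if $C$ is singular.

5) Set $u'=u_k-\alpha\Pi g_k$, where $\alpha$ is the first of $1,\frac12,\frac14,\ldots$ for which $J(u')\le J(u_k)-\frac12\alpha\|\Pi g_k\|^2$.

6) Set $u_{k+1}=u_k+s_k$ if $J(u_k+s_k)\le\frac12[J(u_k)+J(u')]$. Otherwise set $u_{k+1}=u'$.

An iteration uses $2n+m+1$ gradients and some values of $J$.

The large matrices in step 4 need not be formed. With subscript $i$ denoting the block for the $i$th interval, solve

$$p_i=p_{i-1}+\Omega_i^Tz_i,\qquad q_i=q_{i+1}+W_i^2p_i,\qquad Y_iq_i=-(\Pi g_k)_i,$$

with $p_0=q_{N+1}=0$. This banded system takes $O(Nr^3)$ operations, and the $i$th block of $s_k$ is $\Omega_iq_i$. The step is thus a combination of $r$ directions with time-varying coefficients.

## III. Convergence

### A. Recovery of the Second Variation

If $G$ is an $r\times d$ standard normal matrix with $1\le d\le r$, its least singular value satisfies

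$$\Pr\{\sigma_{\min}(G)\le\epsilon\}\le d(\sqrt d\,\epsilon)^{r-d+1}. \tag{10}$$

Indeed, $\sigma_{\min}^{-2}\le\operatorname{tr}(G^TG)^{-1}=\sum_jh_j^{-2}$, where $h_j$ is the distance from column $j$ to the span of the others. Each $h_j$ is distributed as the length of a standard normal vector in $r-d+1$ dimensions.

The first theorem requires (4) only approximately.

**Theorem 1**

Let $A$ be a fixed symmetric operator on $V_N$, let $\eta\ge0$, and suppose each $P_iA(I-P_i)$ is within distance $\eta$ of a matrix of rank at most $n$. Let $0<\delta<1$. With probability at least $1-\delta$, the following holds simultaneously for all $Y$ with $\|Y-A\Omega\|\le\eta$: the matrix $B$ is nonsingular, and

$$\|\hat A-A\|\le200(rN)^5\delta^{-3}\eta. \tag{11}$$

In particular, $\hat A=A$ almost surely when $\eta=0$.

*Proof:* Put $\eta'=\sqrt N\eta$ and $X_i=P_iA(I-P_i)$. Let $\mathcal B_i$ be the $i$th coordinate block.

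*Step 1: Nested subspaces.* Starting from $\mathcal L_0=\{0\}$, construct subspaces $\mathcal L_i\subset\mathcal L_{i-1}\oplus\mathcal B_i$ of dimension at most $n$, such that the component of $X_i$ orthogonal to $\mathcal L_i$ has norm at most $\sqrt i\,\eta$.

To do so, project $X_i$ onto $\mathcal L_{i-1}\oplus\mathcal B_i$. Since $P_{i-1}X_i=X_{i-1}(I-P_i)$, the discarded part has norm at most $\sqrt{i-1}\,\eta$. The $(n+1)$st singular value of the projected matrix is at most $\eta$. Let $\mathcal L_i$ be spanned by its first $n$ left singular vectors, omitting those with singular value zero. The two discarded parts have orthogonal ranges, which gives the bound.

The same construction, applied backwards to $X_i^T$ from $\mathcal M_N=\{0\}$, gives $\mathcal M_i\subset\mathcal B_{i+1}\oplus\mathcal M_{i+1}$. Put

$$\mathcal E_i=\mathcal L_i\oplus\mathcal M_i,\qquad \mathcal F_i=\mathcal L_{i-1}\oplus\mathcal B_i\oplus\mathcal M_i.$$

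Then

$$\mathcal E_0=\mathcal E_N=\{0\},\qquad \mathcal E_{i-1}+\mathcal E_i+\mathcal B_i\subset\mathcal F_i,\qquad \dim\mathcal F_i\le r. \tag{12}$$

Let $Q_i$ be the orthogonal projection onto $\mathcal E_i$. The skew matrix $K_i=P_iA-AP_i=X_i-X_i^T$ satisfies

$$\|(I-Q_i)K_i\|=\|K_i(I-Q_i)\|\le\eta',\qquad \|S_i-\Omega^TK_i\Omega\|\le2\eta. \tag{13}$$

These subspaces do not depend on $\Gamma$. By (10), with probability at least $1-\delta/2$, the least singular value of $\Gamma^T$ on every $\mathcal F_i$ is at least $\delta/(2Nr^{3/2})$. By Markov's inequality, $\|\Gamma\|^2\le2mNr/\delta$ with probability at least $1-\delta/2$. On the intersection of these events,

$$\|z\|\le\kappa\|\Omega^Tz\|\quad(z\in\mathcal F_i),\qquad \kappa^2=8r^5N^3\delta^{-3}. \tag{14}$$

The rest of the proof is deterministic.

*Step 2: The truncated relations are accurate.* For any $c\in\mathbb R^r$, (13) and (14) give

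$$\|Q_iK_i\Omega c\|\le\kappa(\|S_ic\|+3\eta'\|c\|).$$

Also $AP_i\Omega-P_iY=-K_i\Omega+P_i(A\Omega-Y)$. Therefore

$$\|(AP_i\Omega-P_iY)c\|\le\kappa(\|S_ic\|+5\eta'\|c\|).$$

Since $\|W_i\|\le1$ and $\|S_iW_i\|\le3\eta'$,

$$\|(AP_i\Omega-P_iY)W_i\|\le8\kappa\eta'. \tag{15}$$

*Step 3: The truncated directions span the space.* Fix $v\in V_N$. Put $a_0=0$ and $a_i=\|W_i\Omega^TP_iv\|$.

If $c\perp\Omega^T\mathcal E_i$, then $Q_i\Omega c=0$, and (13) gives $\|S_ic\|\le3\eta'\|c\|$. Hence $c=W_ic'$ for some $c'$ with $\|c'\|\le\sqrt2\|c\|$. It follows that $|c^T\Omega^TP_iv|\le\sqrt2a_i\|c\|$. Thus there is $z_i\in\mathcal E_i$ with

$$\|\Omega^T(P_iv-z_i)\|\le\sqrt2a_i.$$

By (12), the vector $(P_iv-z_i)-(P_{i-1}v-z_{i-1})$ belongs to $\mathcal F_i$. By (14), its norm is at most $\sqrt2\kappa(a_i+a_{i-1})$. These vectors sum to $v$, since $z_0=z_N=0$. Consequently,

$$\|v\|^2\le8N\kappa^2\sum_i a_i^2=8N\kappa^2\,v^TBv. \tag{16}$$

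*Step 4.* Let $U$ and $U'$ be the block rows with entries $P_i\Omega W_i$ and $P_iYW_i$. Then $B=UU^T$ and

$$\hat A-A=(U'-AU)\,U^TB^{-1}.$$

By (15), $\|U'-AU\|\le8\sqrt N\kappa\eta'$. By (16), $\|U^TB^{-1}\|\le\sqrt{8N}\kappa$. The product is at most $23N^{3/2}\kappa^2\eta$, which proves (11). ∎

### B. Descent and Quadratic Convergence

Call $u^*$ a *regular minimum* if it is Lipschitz in $t$, $g(u^*)=0$, and $A(u^*)\ge\mu I$ on $L^2$ for some $\mu>0$.

**Theorem 2**

Under $(A_2)$, the algorithm has the following properties.

1) If $g_k\ne0$, then $J(u_{k+1})<J(u_k)$.

2) If $\{u_k\}$ is bounded in $L^\infty$, or if $J$ is bounded below and $\|A(u)\|$ is uniformly bounded, then $\|g_k\|\to0$.

3) Almost surely, if a regular minimum $u^*$ is a cluster point of $\{u_k\}$ in $L^\infty$, then $u_k\to u^*$ and, for all large $k$,
$$\|u_{k+1}-u^*\|_\infty\le M\|u_k-u^*\|_\infty^2.$$

4) The probability of convergence to a given regular minimum $u^*$ tends to one as $\|u_0-u^*\|_\infty\to0$.

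*Proof:* Steps 5 and 6 and (9) give $J(u_k)-J(u_{k+1})\ge\alpha\|g_k\|^2/16$. This proves 1). Under either hypothesis of 2), $J(u_k)$ is bounded below and $\|A\|\le M$ on all the search segments. Then $\alpha\ge\min\{1,1/(2M)\}$, and summation proves 2).

Let $\bar A$ be the restriction of $\Pi A(u_k)$ to $V_N$. Call iteration $k$ good if the event of Theorem 1 occurs for $\bar A$ with $\delta=N_k^{-2}$. Given the past, failure has probability at most $\max\{k+2,N_0\}^{-2}$. Thus almost surely all but finitely many iterations are good, and all are good with probability at least $1-2/N_0$.

Consider a good iteration for which $e=u_k-u^*$ is small in $L^\infty$. Then $\|g_k\|\le M\|e\|$, so $N$ is large by (9). The error in the difference quotients is at most $M\rho N\le\eta$. Theorem 1 gives

$$\|\hat A-\bar A\|\le M/N. \tag{17}$$

Near $u^*$ one has $A(u_k)\ge\mu I/2$, so $\|\bar A^{-1}\|\le2/\mu$. Testing (3) on short intervals also gives $R(t)\ge\mu I/2$ almost everywhere. The averages of $R$ over the mesh intervals have the same lower bound, and the integral terms in (3) map $L^2$ boundedly into $L^\infty$. Hence, for $v\in V_N$,

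$$\|v\|_\infty\le M(\|\bar Av\|_\infty+\|v\|)\le M\|\bar Av\|_\infty.$$

Let $\|\cdot\|_*$ denote either the $L^2$ or the $L^\infty$ norm. Write $g_k=A(u_k)e+w$, where $\|w\|_*\le M\|e\|_\infty\|e\|_*$. Since $u_k\in V_N$, the Newton point $u^+=u_k-\bar A^{-1}\Pi g_k$ satisfies

$$u^+-\Pi u^*=\bar A^{-1}\Pi\left[A(u_k)(u^*-\Pi u^*)-w\right].$$

Here $\|u^*-\Pi u^*\|_\infty\le M/N\le M\|e\|^2$. By (17), $u_k+s_k$ differs from $u^+$ in the uniform norm by at most $M\|g_k\|/\sqrt N\le M\|e\|^2$. Therefore, in both norms,

$$\|u_k+s_k-u^*\|_*\le M\|e\|_\infty\|e\|_*. \tag{18}$$

In a uniform neighborhood of $u^*$, $J(u)-J(u^*)$ lies between two positive multiples of $\|u-u^*\|^2$. The point $u'$ belongs to this neighborhood, since $\alpha\le1$, so $J(u')\ge J(u^*)$. By (18) in $L^2$, the step $s_k$ at least halves $J(u_k)-J(u^*)$. It is therefore accepted.

Thus, in a small enough uniform ball about $u^*$, every good iteration contracts the error quadratically. This proves 3). It also proves 4), because $N_0\to\infty$ as $u_0\to u^*$. ∎

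### C. Higher Variations

The symmetry of higher derivatives allows Theorem 1 to be applied to one argument at a time.

**Theorem 3**

Assume $(A_p)$, fix $D>0$, and let $\|u\|_\infty\le D$. For every $N$, a randomized procedure using

$$(2^{p-1}n+m+1)^{p-1} \tag{19}$$

gradient evaluations produces a polynomial $\hat T$ on $V_N$ such that, with probability at least $1-M/N$,

$$|J(u+v)-J(u)-\hat T(v)|\le M\left(\|v\|_\infty^{p+1}+1/N\right) \tag{20}$$

for all $v\in V_N$ with $\|v\|_\infty\le D$. The constant is independent of $u$ and $N$.

*Proof:* By enlarging $M$, it suffices to treat large $N$. Let $2\le j\le p$, and let $T$ be the symmetric form $D^jJ(u)$ on $V_N$.

Fixing any $j-2$ arguments of $T$ leaves a symmetric matrix. This matrix is a limit of mixed difference quotients, each a linear combination of $2^{j-2}$ Hessians. It therefore satisfies (4) with $n$ replaced by $n'=2^{p-2}n$.

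Take $r=2n'+m$, and draw independent matrices $\Omega^{(2)},\ldots,\Omega^{(p)}$ as in Section II. Set

$$\gamma=3p+6,\qquad \eta_l=N^{-\gamma(p+2-l)},\qquad \rho=N^{-\gamma p-p}.$$

Evaluate $g$ at every point $u+\rho(w_2+\cdots+w_p)$, where $w_l$ is zero or a column of $\Omega^{(l)}$. The number of points is (19).

Below, $\omega_l$ ranges over the columns of $\Omega^{(l)}$, and each $e_l$ ranges over the coordinate basis of $V_N$. The claim is that, for $l=2,\ldots,j+1$, all the vectors

$$T[\,\cdot\,,e_2,\ldots,e_{l-1},\omega_l,\ldots,\omega_j] \tag{21}$$

can be computed with error at most $\eta_l/\sqrt r$.

For $l=2$, mixed differences of the evaluated gradients give (21) with error at most $M\rho N^{j/2}\le\eta_2/\sqrt r$.

Suppose the claim holds for some $l\le j$. Fix $e_2,\ldots,e_{l-1}$ and $\omega_{l+1},\ldots,\omega_j$, and put

$$A'=T[\,\cdot\,,e_2,\ldots,e_{l-1},\,\cdot\,,\omega_{l+1},\ldots,\omega_j].$$

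This matrix is symmetric, satisfies (4) with $n'$, and is independent of $\Omega^{(l)}$. The vectors (21) give $A'\Omega^{(l)}$ to within $\eta_l$. Their errors may depend on $\Omega^{(l)}$, which Theorem 1 permits. With $\delta=N^{-p}$, that theorem recovers $A'$ to within

$$200(rN)^5N^{3p}\eta_l\le\eta_{l+1}/\sqrt r.$$

The columns of these matrices $A'$ are the vectors (21) for $l+1$. This proves the claim.

There are at most $MN^{p-2}$ applications of Theorem 1 in all, so the total probability of failure is at most $M/N$. At the end, every entry of $T$ is known to within $N^{-\gamma}$. Its norm as a multilinear form is therefore in error by at most $(mN)^{j/2}N^{-\gamma}\le1/N$.

Let $\hat T$ be the Taylor polynomial formed from $\Pi g(u)$ and these estimates. Taylor's theorem gives (20). ∎

**Theorem 4**

Assume $(A_p)$ and the following:

1) $f=F(t)x+G(t)u$, with $G$ Lipschitz;

2) $\phi$ and $\ell(t,\cdot,\cdot)$ are convex, and $\ell$ is Lipschitz in $t$ uniformly on bounded sets;

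3) admissible controls take values in a known nonempty compact convex set, while $g$ may also be evaluated at nearby controls.

Let $J^*$ be the infimum over admissible controls. There is a randomized method, using (19) gradients per iteration, whose iterates are admissible and satisfy

$$\mathbb E\,J(u_k)-J^*\le Mk^{-p}.$$

*Proof:* For every admissible $w$, the control $\Pi w$ is admissible and

$$J(\Pi w)\le J(w)+M/N. \tag{22}$$

Indeed, $w-\Pi w$ is bounded and has mean zero on each mesh interval, while $\Phi^{-1}G$ is Lipschitz. The two states therefore differ uniformly by at most $M/N$. Freezing $t$ and $x$ on each interval changes either running cost by at most $M/N$. Jensen's inequality then gives (22).

Start from a constant admissible control. Put $\theta_k=(p+1)/(k+p+1)$, and let $N_k$ be the least power of two not less than $\theta_k^{-p-1}$. Construct $\hat T$ at $u_k$ by Theorem 3. Let $w_k$ minimize $\hat T(\theta_k(w-u_k))$ over admissible $w\in V_{N_k}$, and set

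$$u_{k+1}=u_k+\theta_k(w_k-u_k).$$

When (20) holds, compare $w_k$ with $\Pi w$ for an arbitrary admissible $w$. Convexity of $J$ and (22) give

$$J(u_{k+1})\le(1-\theta_k)J(u_k)+\theta_kJ^*+M\theta_k^{p+1}.$$

The exceptional event has conditional probability at most $M\theta_k^{p+1}$, and $J$ is bounded on admissible controls. Thus $d_k=\mathbb E\,J(u_k)-J^*$ satisfies

$$d_{k+1}\le(1-\theta_k)d_k+M\theta_k^{p+1}.$$

Put $c_k=k(k+1)\cdots(k+p)$. Since $c_{k+1}(1-\theta_k)=c_k$, it follows that $c_{k+1}d_{k+1}\le c_kd_k+M$. Hence $d_k\le Mk/c_k\le Mk^{-p}$. ∎

No regularity of the optimal control is assumed in Theorem 4. Bang-bang, singular, and chattering solutions are included.

## IV. Linear Quadratic Case

Now let $f$ be affine in $(x,u)$, and let $\ell$ and $\phi$ be quadratic polynomials, all with bounded measurable coefficients. Then $A$ is a fixed operator of the form (3), and $g(u_0+v)-g(u_0)=Av$. Neither controllability nor observability is assumed.

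### A. Finite Convergence

**Theorem 5**

Let the $r=2n+m$ columns of $\Omega$ be independent standard Brownian motions in $\mathbb R^m$. Compute $Y=A\Omega$ from $r+1$ gradients, and define $S(t)$ by (5). Almost surely:

1) relation (6) holds for every rational $t\in[0,1]$ and every $c\in\ker S(t)$;

2) the corresponding directions $P(t)\Omega c$ span a dense subspace of $L^2$.

Thus these gradients determine $J$ up to a constant. If $A\ge\mu I$ with $\mu>0$, minimization over expanding spans of these directions converges to the optimal control without any further evaluation.

*Proof:* For $\zeta=(\alpha,\beta)\in\mathbb R^{2n}$, put

$$z_t(\zeta)=P(t)b\alpha+(I-P(t))a\beta,$$

and let $\mathcal E_t$ be the range of $z_t$. By (3), $K(t)$ has range in $\mathcal E_t$ and vanishes on $\mathcal E_t^\perp$.

For a Brownian motion $\omega$ and $0<t<1$, the variable $(h,\omega)+y^T\omega(t)$ has variance

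$$\int_0^1\Big|\int_\tau^1h\,d\sigma+y\,1_{\{\tau<t\}}\Big|^2d\tau. \tag{23}$$

This is positive unless $h=0$ and $y=0$. In particular, $\Omega^*$ is almost surely injective on any fixed subspace of dimension at most $r$. Applied to $\mathcal E_t$ for rational $t$, this and (5) prove 1).

The null space of $\alpha\mapsto P(t)b\alpha$ decreases with $t$, and that of $\beta\mapsto(I-P(t))a\beta$ increases. Hence there is a finite nonrandom partition of $[0,1]$ such that $\ker z_t$ is constant on each of its open intervals. On each interval restrict $\zeta$ to the orthogonal complement of this kernel, of dimension $d\le2n$. Define the $r\times d$ matrix $Z(t)=\Omega^*z_t$. Almost surely, the following statements hold.

a) $\Omega^*$ is injective on $\mathcal E_t$ at every partition point, including $0$ and $1$.

b) $[Z(t),\Omega(t)^T]$ is injective for almost every $t$.

c) $Z(t)$ is injective at every point of each open interval.

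Statement a) has just been shown. Statement b) follows from (23), the inequality $d+m\le r$, and Fubini's theorem.

For c), the case $d=0$ is trivial. Otherwise fix a compact subinterval. The rows of $Z(t)$ are independent and identically distributed Gaussian vectors, with covariance uniformly positive definite there. Since $r\ge d+1$, (10) gives $\Pr\{\sigma_{\min}(Z(t))\le\epsilon\}\le M\epsilon^2$. Each sample path of $Z$ is Lipschitz. If it loses rank, then for every large $L$ a grid of spacing at most $1/L$ contains a point where $\sigma_{\min}\le L^{-2/3}$. For a grid of $O(L)$ points this has probability at most $ML^{-1/3}$, which tends to zero. This proves c).

Now suppose $v$ is orthogonal to all the directions in 2). Every $c\perp\Omega^*\mathcal E_t$ belongs to $\ker S(t)$. Hence $\Omega^*P(t)v\in\Omega^*\mathcal E_t$ for rational $t$. By c) and continuity, throughout each open interval,

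$$\Omega^*P(t)v=Z(t)\zeta(t),$$

where $\zeta=(Z^TZ)^{-1}Z^T\Omega^*P(t)v$ is locally absolutely continuous. Differentiation gives

$$Z\dot\zeta+\Omega(t)^T\left[b(t)\alpha(t)-a(t)\beta(t)-v(t)\right]=0.$$

By b), $\zeta$ is constant and $v=b\alpha-a\beta$ on the interval. Consequently,

$$w=P(t)v-z_t(\zeta)$$

is an element of $L^2$ that does not depend on $t$ in that interval, and $\Omega^*w=0$.

Let $t$ approach a partition point from both sides. The two elements $w$ differ by a member of $\mathcal E_t$, so they are equal by a). At $t=0$ one has $w\in\mathcal E_0$, and thus $w=0$. At $t=1$ it follows that $v\in\mathcal E_1$. But $S(1)=0$, so all the original directions occur in 2), and $\Omega^*v=0$. By a), $v=0$. This proves 2).

The bounded operator $A$ is now known on a dense subspace, and $g(u_0)$ is known. If $A\ge\mu I$, the successive minimizing corrections are the $A$-orthogonal projections of $u^*-u_0$ onto expanding subspaces with dense union. They converge to $u^*-u_0$. ∎

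### B. The Least Number of Gradients

A discrete-time linear-quadratic problem has dynamics $x_i=F_ix_{i-1}+G_iu_i$ and a quadratic cost in $(x_{i-1},u_i)$ at each of $N$ stages. The past affects later costs only through the state, so its Hessian satisfies (4).

Conversely, every symmetric $A$ satisfying (4) arises in this way [12]. Take as $x_i$ the coordinates of $(I-P_i)AP_iu$ in a basis of the range of that matrix. Then $x_i$ is linear in $(x_{i-1},u_i)$, and the terms coupling $u_i$ to earlier controls are bilinear in $u_i$ and $x_{i-1}$.

**Theorem 6**

Consider problems with $n\ge1$ and $A\ge\mu I$ for some $\mu>0$. Methods may be adaptive and randomized, and an evaluation may return both $J$ and $g$.

1) In discrete time, $2n+m+1$ evaluations suffice to find the optimal control almost surely. If $N\ge2n+1$, every method using fewer has probability zero of success on some problem.

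2) In continuous time, every method using at most $2n$ evaluations has probability zero of success on some problem.

*Proof:* Sufficiency in 1) is Theorem 1 with $\eta=0$. Both lower bounds follow from this claim: on $\mathbb R^d$, a method using $d$ evaluations has success probability zero for almost every strictly convex quadratic.

By Fubini's theorem, the random choices of the method may be fixed. Give the coefficients of the quadratic independent normal distributions, extending the method arbitrarily to nonconvex inputs. The $d$ query points may be taken affinely independent, since the answer at a point in the affine hull of earlier queries is already known.

After $k$ queries, let $V$ be the span of their differences, so $\dim V=k-1$. The answers are linear in the coefficients and leave exactly the compression of $A$ to $V^\perp$ undetermined. Its conditional distribution is a nondegenerate Gaussian. Thus the gradient at any new point outside the affine hull has a conditional density on a translate of $V^\perp$.

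On the event $A>0$, the $d$ observed gradients are almost surely linearly independent. The first is nonzero. Suppose the first $k<d$ are independent and that $A$ is positive definite on $V$, which can be read from the answers. Their span contains $AV$, a complement of $V^\perp$, so it meets each translate of $V^\perp$ in a line. Since $\dim V^\perp\ge2$, the next gradient almost surely misses this span.

It follows that $g$ does not vanish on the affine hull of the $d$ queries. At an output outside that hull, $g$ has a conditional density on a line and is almost surely nonzero. This proves the claim.

For 1), select one control coordinate at each of the first $n$ stages, all $m$ at the next stage, and one at each of the following $n$ stages. Every cut in time has at most $n$ selected coordinates on one side. Thus any quadratic in these $2n+m$ coordinates, plus the sum of squares of the others, satisfies (4). Apply the claim with $d=2n+m$.

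For 2), choose bounded orthonormal controls $e_1,\ldots,e_n$ supported in the first quarter of $[0,1]$, and $e'_1,\ldots,e'_n$ supported in the last. Start at $x=0$, and on the four quarters use

$$\dot x_j=e_j^Tu,\qquad \dot x=0,\qquad \dot x=4Fx,\qquad \dot x_j=(e'_j)^Tu.$$

Charge $\frac12|u|^2$ throughout, $2x^TQx$ in the second quarter, and $\frac12x^TQ'x$ at the end. With $\xi_j=(e_j,u)$ and $\xi'_j=(e'_j,u)$,

$$J=\tfrac12\|u\|^2+\tfrac12\xi^TQ\xi+\tfrac12(e^F\xi+\xi')^TQ'(e^F\xi+\xi').$$

As $Q,Q'$ range over positive definite matrices and $F$ over a small neighborhood of zero, the Hessians in $(\xi,\xi')$ fill an open set. Any affine function of $(\xi,\xi')$ may be added. The remaining components of the gradient carry no information, so the claim applies with $d=2n$. ∎

## V. Examples

*Example 1.* Consider

$$\dot x=u,\qquad x(0)=1,\qquad J=\tfrac12\int_0^1(x^2+u^2)\,dt.$$

Here $g(u)(t)=u(t)+\int_t^1x\,d\tau$ and $u^*(t)=-\sinh(1-t)/\cosh1$.

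Suppose a method starts at zero and chooses $u_k$ in the span of its first $k$ gradients. This includes conjugate gradients and the usual variable metric methods started from the identity. Then $u_k$ is a polynomial of degree at most $2k-1$.

Put $j=2k+1$. The $j$th derivative of $u^*$ is at least $\frac12$. Taking the inner product of the error with the normalized Legendre polynomial of degree $j$, and using Rodrigues' formula, gives

$$\|u_k-u^*\|\ge\frac1{2\,j!}\int_0^1t^j(1-t)^j\,dt\ge\tfrac12(4k+3)^{-2k-2}.$$

No such method terminates or has order of convergence greater than one.

By Theorem 5, four gradients determine $u^*$. In this case $\Omega(t)$ and $Y(t)$ are vectors in $\mathbb R^3$, and wherever $S(t)\ne0$ its kernel is spanned by

$$c(t)=\int_0^t\Omega(\tau)\times Y(\tau)\,d\tau.$$

*Example 2.* The first test problem of [1] is linear-quadratic with two states, so six gradients determine its solution. The third has two states apart from the accumulated cost. It satisfies $(A_2)$, since $\frac{d}{dt}\frac12|x|^2\le|x|^2+|x||u|$. Theorem 2 therefore applies with six gradients per iteration. It applies to the penalized rocket problem with eight.

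## VI. Conclusion

Measured in gradient evaluations, a linear-quadratic control problem is no harder than a quadratic in $2n+m$ variables, whatever its horizon or conditioning. For smooth nonlinear problems, the same number of gradients per iteration gives descent at every step and the quadratic local convergence of a second variational method. For the smooth convex problems of Theorem 4, every polynomial rate is attainable.

These are theoretical results, and no numerical experiments are reported. The difference steps and tolerances are fixed powers of the mesh size, but their exponents are far too conservative for direct use. Theorem 5 obtains the control as a limit, and Theorem 4 does not bound the work of minimizing its polynomial models. The exact least number of gradients in continuous time also remains open. For a single control it is either $2n+1$ or $2n+2$.
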